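\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mati}{\overline{\tau}}

\begin{document}

\title{\bf Exact Worst-Case Transmission Intervals for Lipschitz Delayed Networked Control Systems with State Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{We determine how rarely the state of a nonlinear plant with delayed dynamics can be transmitted when the estimator may be chosen freely. The plant model is known and globally Lipschitz, with constant $L$ and delay bound $d$. The whole state is measured, packets are time-stamped, and only the sensor-to-controller path is networked. For protocols that contract a norm of the error by a factor $\rho$, we give an explicit limit $\mati(L,d,\rho)$ on the transmission interval. Below it, an estimator that back-dates its resets converges exponentially for every bound on the communication delay, and preserves $\mathcal{L}_p$-stability of a robust nominal loop up to a bias caused by noise. Above it, there is a plant in the class that no controller stabilizes against all such protocols. The estimator also attains the least worst-case asymptotic error, which we compute. For exact samples of the whole state, $\mati$ is infinite if and only if $Ld\le 1/\ee$, equals $2/L$ if $Ld\ge2$, and cannot be circumvented by letting the controller choose the instants. For Round Robin scheduling of $l$ links, the limit is $2/(lL)$ in the maximum norm, and $\pi/(lL)$ for constant plant delays in the Euclidean norm. Both values are sharp once $d$ exceeds an explicit threshold.}
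\end{abstract}

\section{Introduction}

In a Networked Control System (NCS), the controller sees the plant through packets that are intermittent, late, noisy and rationed by a scheduling protocol. The standard measure of how much communication a loop needs is the Maximally Allowable Transmission Interval (MATI). Lower bounds on the MATI were obtained for Uniformly Globally Exponentially Stable (UGES) protocols in \cite{nesic}, and were traded against delays and performance in \cite{heemels}. Running a model of the plant between transmissions prolongs the MATI \cite{montestruque}. Toli\'c and Hirche \cite{tolic} combined UGES protocols and model-based estimators with plants whose own dynamics are delayed, and with communication delays longer than the transmission interval. Their conditions are sufficient. For fixed nonzero system constants, the interval they certify tends to zero as the delay grows.

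These results leave open how far estimation can prolong the MATI, and which delays really restrict it. Without plant delays, one exact sample determines the future of an undisturbed model, and predictors can tolerate arbitrarily long sampling periods \cite{karafyllis}. For output measurements, sampled-data observers are available under sufficiently fast sampling \cite{ahmedali}. With plant delays, a sample reveals only one point of a state that is a function. The resulting obstruction differs from those caused by finite data rates \cite{nair} or unknown dynamics \cite{xue}, since it is present with real-valued samples and a perfect model. We compute it exactly for the class of globally Lipschitz plants with measured state. The answer depends on the plant delay and does not depend on the communication delay.

Our method changes the usual estimator in one respect. When a packet arrives, the jump of the estimate is placed at a suitable time \emph{before} the sampling instant, so that the stored history is repaired along with the current value. One scalar profile, which rises and then falls as fast as the Lipschitz bound permits, governs both the error of this estimator and the plants that defeat all others. For exact samples, such profiles belong to the oscillation theory of scalar linear delay equations, from Myshkis \cite{myshkis} to Stavroulakis and Braverman \cite{stavroulakis}. The constants $1/\ee$ and $2$ and the expression in Proposition~\ref{prop:values}(iii) occur in that theory. Our use of Wirtinger's inequality has precedents in period bounds \cite{lasota} and irregular sampling \cite{grochenig}. We know of no earlier matching upper and lower bounds for the networked problem.

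The article makes four contributions: a) an estimator that works up to an explicit interval $\mati$ for every protocol that contracts a norm; b) a proof that neither this interval nor the asymptotic error of the estimator can be improved over the class; c) for exact samples, a single nonlinear plant that defeats every schedule with a minimal spacing above $\mati$, including adaptive ones; and d) exact limits for Round Robin (RR) scheduling with sufficiently long plant delays. Our setting is narrower than that of \cite{tolic} in several ways. We assume a global Lipschitz bound, state measurements, time stamps and a known plant input, and we do not prescribe the closed-loop gain.

Section~\ref{sec:pre} introduces the notation and the extremal profile, and Section~\ref{sec:problem} states the problem. The results are in Section~\ref{sec:method}, followed by examples in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}. The Appendix contains the proofs.

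\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The symbol $|\cdot|$ denotes a norm on $\R^n$, which is arbitrary unless specified. We write $s_+:=\max\{s,0\}$. The set of right-continuous, piecewise continuous functions $[-d,0]\to\R^n$ is denoted $PC$ and carries the norm $\|\psi\|:=\sup_s|\psi(s)|$. For a trajectory $x$, its history is $x_t(s):=x(t+s)$, $s\in[-d,0]$. The $\mathcal{L}_p$-norm of $x$ on $[0,t]$ is $\|x[0,t]\|_p$. Derivatives at corners are taken from the right.

\begin{definition}[$\mathcal{L}_p$-Stability with Bias \cite{tolic}]
A system with initial history $\chi_0$ is $\mathcal{L}_p$-stable from $\omega$ to $x$ with constant bias $b\ge0$ if there are $K,\gamma\ge0$ such that all solutions satisfy $\|x[0,t]\|_p\le K\|\chi_0\|+\gamma\|\omega[0,t]\|_p+\|b[0,t]\|_p$ for all $t\ge0$. If $b=0$, it is $\mathcal{L}_p$-stable.
\end{definition}

\subsection{The Extremal Profile}

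Fix $\delta\ge0$. The \emph{descent} $\varphi$ is defined by
\begin{equation}\label{eq:phi}
\varphi(t)=1\quad(t\le0),\qquad \dot\varphi(t)=-\varphi(t-\delta)\quad(t\ge0).
\end{equation}
Explicitly, $\varphi(t)=1+\sum_{j\ge1}(-1)^j(t-(j-1)\delta)_+^j/j!$. Let $\theta_0\in(0,\infty]$ be its first zero. Then $\varphi$ is strictly decreasing from time $0$ to time $\theta_0+\delta$. Hence, for each finite $\theta\in[0,\theta_0]$, there is a unique $\theta^*\in[\theta,\theta+\delta]$ with
\begin{equation}\label{eq:star}
\varphi(\theta^*)+\varphi(\theta^*-\delta)=2\varphi(\theta),
\end{equation}
and $0<\varphi(\theta^*-\delta)\le1$. We set
\begin{equation}\label{eq:T}
T(\theta):=\theta^*-\ln\varphi(\theta^*-\delta),\qquad \sigma(\theta):=T(\theta)-\theta,\qquad T(\infty):=\infty,
\end{equation}
and define the \emph{ascent}
\begin{equation}\label{eq:a}
a_\theta(s):=\begin{cases}2\varphi(\theta)-\varphi(\theta+s),&0\le s\le\theta^*-\theta,\\ \ee^{s-\sigma(\theta)},&s\ge\theta^*-\theta.\end{cases}
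\end{equation}

\begin{lemma}\label{lem:profile}
The function $a_\theta$ is strictly increasing, $a_\theta(0)=\varphi(\theta)$, $a_\theta(\sigma(\theta))=1$, and
\begin{equation}\label{eq:aode}
\dot a_\theta(s)=\max\big\{a_\theta(s),\ \varphi(\theta-(\delta-s)_+)\big\}.
\end{equation}
The function $\sigma$ is nonnegative and nondecreasing. The function $T$ is continuous and strictly increasing, with $T(0)=0$.
\end{lemma}

\noindent Thus $T(\theta)$ is the duration of a cycle that falls from $1$ to $\varphi(\theta)$ and climbs back to $1$.

\section{Problem Formulation}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=f(t,x_t,u(t))+\omega(t),\qquad t\ge0,\qquad x_0\in PC,
\end{equation}
where $u$ is the control input and $\omega$ is an unknown, locally integrable disturbance.

\begin{assumption}\label{as:plant}
The functional $f$ is known and, for some $L>0$ and all $t,u$ and $\psi,\tilde\psi\in PC$,
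\begin{equation}\label{eq:lip}
|f(t,\psi,u)-f(t,\tilde\psi,u)|\le L\|\psi-\tilde\psi\|.
\end{equation}
The map $t\mapsto f(t,\xi_t,u(t))$ is locally integrable for every piecewise continuous $\xi$ and every applied input.
\end{assumption}

\noindent This allows any number of discrete or distributed delays, varying arbitrarily fast in $[0,d]$.

Let $0=t_0<t_1<\cdots$, with $t_k\to\infty$. At each $t_k$, $k\ge1$, the estimator offers a prediction $r_k$ of $x(t_k)$. As in \cite{nesic,tolic}, the protocol $h$ acts on the error of this prediction. The updated value, which we call the packet, is
\begin{equation}\label{eq:packet}
q_k=x(t_k)+h\big(k,r_k-x(t_k)\big)+\nu_k,\qquad|\nu_k|\le K_\nu,
\end{equation}
where $\nu_k$ is noise.

\begin{definition}
Let $0\le\rho<1$. A protocol is $\rho$-contractive if $|h(k,e)|\le\rho|e|$ for all $k$ and $e$.
\end{definition}

\noindent These are the UGES protocols whose Lyapunov function is the norm used in (\ref{eq:lip}). Sending the whole state gives $\rho=0$. Try-Once-Discard (TOD) with $l$ links gives $\rho=\sqrt{(l-1)/l}$ in the Euclidean norm \cite{nesic}. RR is not contractive in a single step and is treated in Section~\ref{sec:rr}. If $\rho>0$, the sensor side needs $r_k$, for instance from a copy of the estimator.

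\begin{assumption}\label{as:net}
The instants satisfy $t_{k+1}-t_k\le\tau$ and are otherwise arbitrary. Packet $k$ carries $k$ and $t_k$, and arrives in $[t_k,t_k+D]$. Packets may arrive out of order.
\end{assumption}

A \emph{controller} is any causal deterministic map from the arrived packets to $u$. An \emph{estimator} is any pair of deterministic rules of the following kind. The first computes $r_k$ from $t_k$, the earlier packets and the input before $t_k$. The second computes an estimate $\hat x(t)$ from the packets that have arrived by time $t$ and the input before $t$. Controllers and estimators may depend on $f$, $\rho$, $\tau$, $D$ and on bounds for the noise and disturbance. They must serve all $\rho$-contractive protocols.

\begin{problem}\label{prob}
Given $L$, $d$, $\rho$ and $D$, find the supremum of those $\tau$ for which every plant satisfying Assumption~\ref{as:plant}, in any dimension and norm, has an estimator that converges when $\omega\equiv0$ and $K_\nu=0$. For smaller $\tau$, find the least asymptotic estimation error that can be guaranteed under bounded disturbances and noise.
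\end{problem}

\section{Methodology}\label{sec:method}

From now on $\delta:=Ld$. Let $\theta_\rho$ be the first positive root of $\varphi(\theta)=\rho\,\ee^{\theta}$, or $\infty$ if there is none. For $\rho=0$ this is the number $\theta_0$ above. We will show that the answer to the first part of Problem~\ref{prob} is
\begin{equation}\label{eq:mati}
\mati=\mati(L,d,\rho):=\frac{T(\theta_\rho)}{L}.
\end{equation}

\begin{proposition}\label{prop:values}
The number $\mati$ has the following values.
\begin{enumerate}[(i)]
\item If $d=0$, then $L\mati=\ln(1/\rho)$.
\item If $\theta$ solves $1-\theta=\rho\,\ee^\theta$ and $\delta\ge2\theta$, then $L\mati=2\theta$. In particular, $L\mati=2$ if $\rho=0$ and $\delta\ge2$.
\item If $\rho=0$ and $1\le\delta\le2$, then $L\mati=2+\delta-\sqrt{2\delta}-\ln(\sqrt{2\delta}-1)$.
\item We have $\mati=\infty$ if and only if $\rho=0$ and $\delta\le1/\ee$.
\end{enumerate}
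\end{proposition}

\noindent The value in (i) is the bound of \cite{nesic} with zero nominal gain.

\subsection{An Estimator with Back-Dated Resets}

Let $0<\tau<\mati$, and define $\theta$ and $\kappa$ by
\begin{equation}\label{eq:kappa}
T(\theta)=L\tau,\qquad \kappa:=\frac{\ee^\theta}{\varphi(\theta)}.
\end{equation}
Since $\theta<\theta_\rho$, we have $\rho\kappa<1$. The estimator maintains a record $\xi$ of the past, starting from $\xi=0$ on $[-d,0]$ and $q_0:=0$. Given $\xi$ up to $t_k$ and the packet $q_{k+1}$, it finds $s_k\in(t_k,t_{k+1})$ from
\begin{equation}\label{eq:split}
a_\theta\big(L(s_k-t_k)\big)=\varphi\big(\theta-L(t_{k+1}-s_k)\big)
\end{equation}
and extends the record by solving
\begin{equation}\label{eq:record}
\xi(t)=\begin{cases}
q_k+\int_{t_k}^tf(s,\xi_s,u(s))\dd s,&t_k\le t<s_k,\\[2pt]
q_{k+1}-\int_t^{t_{k+1}}f(s,\xi_s,u(s))\dd s,&s_k\le t\le t_{k+1}.
\end{cases}
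\end{equation}
The record follows the model and passes through both packets, with a single jump at $s_k$. If $d\ge\tau$, then $s_k$ is the midpoint of the interval and $\kappa=\ee^{L\tau/2}/(1-L\tau/2)$.

\begin{lemma}\label{lem:record}
Under Assumptions~\ref{as:plant} and~\ref{as:net}, equations (\ref{eq:split}) and (\ref{eq:record}) have unique solutions. Picard iteration for (\ref{eq:record}) converges with ratio $1-\varphi(\theta)$ in a weighted supremum norm.
\end{lemma}

Let $\hat x^k$ be the solution of (\ref{eq:plant}) with $\omega\equiv0$ that starts at $t_k$ from the history $\xi_{t_k}$. The outputs of the estimator are
\begin{equation}\label{eq:outputs}
r_{k+1}:=\hat x^k(t_{k+1}),\qquad \hat x(t):=\hat x^{k(t)}(t),
\end{equation}
where $k(t)\ge0$ is the largest $k$ such that packets $1,\dots,k$ have arrived by time $t$.

\begin{theorem}\label{thm:suff}
Let Assumptions~\ref{as:plant} and~\ref{as:net} hold with $\tau<\mati$ and any $D\ge0$. There are $C,\lambda>0$, depending only on $L,d,\rho,\tau,D$, such that the estimator (\ref{eq:split})--(\ref{eq:outputs}) satisfies
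\begin{equation}\label{eq:iss}
|\hat x(t)-x(t)|\le C\Big(\ee^{-\lambda t}\|x_0\|+\int_0^t\ee^{-\lambda(t-s)}|\omega(s)|\dd s+K_\nu\Big)
\end{equation}
for every $\rho$-contractive protocol, every input and all $t\ge0$. If $|\omega(t)|\le K_\omega$ for all $t$, then
\begin{equation}\label{eq:E}
\limsup_{t\to\infty}|\hat x(t)-x(t)|\le\mathcal{E}:=\frac{\kappa\,\ee^{LD}}{1-\rho\kappa}\Big((1-\rho)\frac{K_\omega}{L}+K_\nu\Big)-\frac{K_\omega}{L}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $p\in[1,\infty]$. Suppose that a nominal controller, when fed continuously with $x+e$, makes the loop $\mathcal{L}_p$-stable from $(e,\omega)$ to $x$. Feed it instead with an estimate $\hat x$ that satisfies (\ref{eq:iss}), and suppose that the closed-loop solutions exist. Then the NCS is $\mathcal{L}_p$-stable from $\omega$ to $x$, with a bias proportional to $K_\nu$.
\end{corollary}

\begin{remark}
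No small-gain condition on the nominal loop is needed, and that loop need not tolerate any delay. The communication delay affects the gain, but not the admissible range of $\tau$. Unlike the bias in \cite{tolic}, the bias here does not depend on a lower bound for $t_{k+1}-t_k$.
\end{remark}

\begin{remark}\label{rem:reset}
Suppose that the model is simply reset to $q_k$ at $t_k$, with its history left untouched. Take $L=1$, $d>0$, $t_k=k\tau$, $h(k,e)=\rho e$ and a small $\eta>0$. Let $\dot x(t)=x(t_k-\eta)$ for the first $\min\{\tau,d-\eta\}$ time units of each interval, and $\dot x=x$ for the rest. A positive error at time $t_k-\eta$ then grows in each interval by at least the factor $(\rho+\min\{\tau,d\}-\eta)\ee^{(\tau-d)_+}$. For $\rho=0$, this estimator can therefore diverge once $\tau>d-\ln d$ if $d\le1$, and once $\tau>1$ if $d\ge1$.
\end{remark}

\subsection{Optimality of the Transmission Interval and the Error}

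The converse uses linear plants of the form
\begin{equation}\label{eq:linear}
\dot x_i(t)=c_i(t)\,x_i(t-d_i(t))+u_i(t)+\omega_i(t),\qquad|c_i(t)|\le L,\quad0\le d_i(t)\le d,
\end{equation}
where $x_i$ is the $i$th component of $x$, and $c_i$, $d_i$ are periodic and piecewise continuous. These plants satisfy Assumption~\ref{as:plant} in the maximum norm.

\begin{theorem}\label{thm:conv}
Use the maximum norm, let $t_k=k\tau$, and let every packet be delayed by $D\ge0$.
\begin{enumerate}[(a)]
\item If $\tau>\mati$, there is a plant (\ref{eq:linear}) with the following property. For every controller and estimator, there are a $\rho$-contractive protocol and an initial history for which, without disturbances or noise,
\[
\limsup_{t\to\infty}\tfrac1t\ln|\hat x(t)-x(t)|>0.
\]
The choice $\hat x\equiv0$ shows that no controller, with any rule for $r_k$, keeps the state bounded. If $\rho=0$, the plant can be taken scalar.
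\item If $\tau<\mati$, $K_\omega>0$, $K_\nu\ge0$ and $\mathcal{E}'<\mathcal{E}$, there is a plant (\ref{eq:linear}) with the following property. For every controller and estimator, there are a $\rho$-contractive protocol, an initial history, and disturbances and noise within these bounds, for which $\limsup_{t\to\infty}|\hat x(t)-x(t)|\ge\mathcal{E}'$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:suff} and~\ref{thm:conv} solve Problem~\ref{prob}. Exactness refers to the class. A particular plant may allow longer intervals. For $\rho>0$, so may a particular norm, or a protocol that is known in advance, such as TOD.
\end{remark}

For $\rho=0$, the plant in Theorem~\ref{thm:conv}(a) is tuned to the sampling period. One might hope to escape it by sampling irregularly. For nonlinear plants this is not possible.

\begin{theorem}\label{thm:universal}
Let $Ld>1/\ee$ and $\tau>\mati(L,d,0)$. There is a plant $\dot x=f(t,x_t)+u$ with $f(t,0)=0$, satisfying Assumption~\ref{as:plant} in the maximum norm, such that for \emph{every} sequence with $t_{k+1}-t_k\ge\tau$, some unforced solution vanishes at all $t_k$ and does not converge to zero. Consequently, no controller that receives exact samples of the state at spacings of at least $\tau$ makes the origin a globally attractive equilibrium. This holds even if the controller chooses the instants from the data it has received.
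\end{theorem}

\subsection{Round Robin Scheduling}\label{sec:rr}

Partition the state into $l\ge1$ links. Under RR, the packet at $t_k$ contains the sample of link $k$ modulo $l$, with noise bounded by $K_\nu$.

\begin{theorem}\label{thm:rr}
Let Assumptions~\ref{as:plant} and~\ref{as:net} hold with RR scheduling and any $D\ge0$.
\begin{enumerate}[(a)]
\item Let $|\cdot|$ be the maximum of norms on the individual links. If $\tau<2/(lL)$, some estimator satisfies (\ref{eq:iss}). If $\tau>2/(lL)$ and $d\ge2/(lL)$, there is a linear plant of this class whose state no controller keeps bounded.
\item Let $|\cdot|$ be the Euclidean norm, and let the plant delays be constant in the sense that
\begin{equation}\label{eq:const}
|f(t,\psi,u)-f(t,\tilde\psi,u)|\le\int_{[-d,0]}|\psi(s)-\tilde\psi(s)|\,\mu(\mathrm{d}s)
\end{equation}
for a fixed measure $\mu\ge0$ of mass at most $L$. If $\tau<\pi/(lL)$, some estimator satisfies (\ref{eq:iss}). If $\tau>\pi/(lL)$ and $d>\pi/(2L)$, there is a linear time-invariant plant of this class whose state no controller keeps bounded.
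\end{enumerate}
\end{theorem}

\noindent In (b), each link must be sampled at the Nyquist rate of a signal with angular bandwidth $L$, although the trajectories are not band-limited.

\section{Numerical Examples}\label{sec:ex}

\subsection{Constant Delays}

The pendulum of \cite{tolic} is $\dot x_1=x_2+\omega_1$, $\dot x_2=-4.9\cos x_1+u/2+\omega_2$, with one link for each component and $d=0$. Its controller is globally Lipschitz and gives a Hurwitz linear nominal loop, so Corollary~\ref{cor} applies. In the Euclidean norm $L=4.9$, and Theorem~\ref{thm:suff} admits TOD for $\tau<\ln\sqrt2/4.9\approx0.071$\,s. In the coordinates $(\sqrt{4.9}\,x_1,x_2)$ we have $L=\sqrt{4.9}$, and Theorem~\ref{thm:rr}(b) admits RR for $\tau<\pi/(2\sqrt{4.9})\approx0.71$\,s.

Both intervals hold for every $D$, whereas the analysis in \cite{tolic} covers delays up to $33$\,ms. The price is the use of time stamps and the full model, and a gain that grows with $D$.

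\subsection{Time-Varying Delays}

Consider $\dot x(t)=\sin x(t-d_1(t))+u+\omega$ with a known delay $d_1(t)\in[0,d]$ and $\rho=0$, so that $L=1$. The table lists the limit (\ref{eq:mati}), rounded, together with the bound that Remark~\ref{rem:reset} places on what ordinary resets can guarantee over the class.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$d$&$1/\ee$&$0.5$&$1$&$1.5$&$\ge2$\\
\midrule
back-dated resets&$\infty$&$4.99$&$2.47$&$2.08$&$2$\\
ordinary resets, at most&$1.37$&$1.19$&$1$&$1$&$1$\\
\bottomrule
\end{tabular}
\end{center}

\noindent For $\tau=1$, $d\ge1$ and $K_\nu=0$, formula (\ref{eq:E}) gives $\mathcal{E}=(2\ee^{D+1/2}-1)K_\omega$. If the plant delay is constant, every $\tau<\pi$ is admissible, however long that delay is.

\section{Conclusion}\label{sec:concl}

For known Lipschitz plants with measured state, time-stamped packets and contractive protocols, we have found the exact worst-case MATI and the exact worst-case asymptotic estimation error. Plant delays restrict the transmission interval, whereas communication delays only increase the error. Back-dating the resets of a model-based estimator attains both limits. The corresponding limits for output measurements, and for an estimator tailored to TOD, remain open.

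\appendix
\section*{Appendix}
\setcounter{section}{1}

Rescaling time replaces $d,\tau,D,\omega$ by $Ld,L\tau,LD,\omega/L$. We therefore take $L=1$ and $\delta=d$. The letter $C$ denotes constants that may change from line to line.

\subsection{Proof of Lemma \ref{lem:profile} and Proposition \ref{prop:values}}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Put $s^*:=\theta^*-\theta\in[0,\delta]$. By (\ref{eq:star}) and (\ref{eq:T}), both branches of (\ref{eq:a}) equal $\varphi(\theta^*-\delta)$ at $s^*$, and $\sigma(\theta)\ge s^*$. For $s<s^*$ we have $\dot a_\theta(s)=\varphi(\theta+s-\delta)\ge a_\theta(s^*)>0$, so $\dot a_\theta(s)\ge a_\theta(s)$. For $s\ge s^*$ we have $\dot a_\theta(s)=a_\theta(s)\ge\varphi(\theta^*-\delta)\ge\varphi(\theta-(\delta-s)_+)$. This proves the claims about $a_\theta$.

The initial value and the right-hand side of (\ref{eq:aode}) are nonincreasing in $\theta$. By comparison, so is $a_\theta$. Hence $\sigma$ is nondecreasing and $T=\theta+\sigma$ is strictly increasing. The unique root $\theta^*$ depends continuously on $(\theta,\delta)$ and is zero for $\theta=0$. The same holds for $T$.
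\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
(i) Here $\varphi(t)=\ee^{-t}$ for $t\ge0$, so $T(\theta)=2\theta$ and $\ee^{-2\theta_\rho}=\rho$.

(ii) On $[0,\delta]$ we have $\varphi(t)=1-t$. Thus $\theta_\rho=\theta$, $\theta^*=2\theta$ and $\varphi(\theta^*-\delta)=1$.

(iii) Here $\theta_0=1$. Substituting $\theta^*=1+\delta-v$ with $v\in(0,1]$ gives $\varphi(\theta^*-\delta)=v$ and turns (\ref{eq:star}) into $(1+v)^2=2\delta$. Formula (\ref{eq:T}) gives the result.

(iv) If $\rho>0$, then $\theta_\rho$ is finite. For $\rho=0$ we use two classical facts about $\dot y(t)=-y(t-\delta)$ \cite{gyori,myshkis}. If $\delta>1/\ee$, every solution has arbitrarily large zeros. If $\delta\le1/\ee$, the fundamental solution is positive on $[0,\infty)$. There, the fundamental solution equals $\varphi(t-\delta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:record}}

\begin{proof}
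Write $\alpha:=\varphi(\theta)\in(0,1)$, $a:=a_\theta$, $\sigma:=\sigma(\theta)$ and $b(s):=\varphi(\theta-s)$, so that $\tau=\sigma+\theta$. The function $b$ increases from $\alpha$ to $1$ on $[0,\theta]$ and then stays at $1$. On $[0,\theta)$ it satisfies $\dot b(s)=b(s+d)$.

Since $a(0)=b(0)$, the graphs of $a(t-t_k)$ and $b(t_{k+1}-t)$ cross at exactly one $s_k\in(t_k,t_{k+1})$. We have $t_{k+1}-s_k\le\theta$. Otherwise the common value would be $1$, which would give $s_k-t_k=\sigma$ and $t_{k+1}-t_k>\tau$.

Define a weight by $w:=\alpha$ on $[-d,0]$ and
\[
w(t):=\min\{a(t-t_k),\,b(t_{k+1}-t)\},\qquad t\in[t_k,t_{k+1}].
\]
Then $\alpha\le w\le1$ and $w(t_k)=\alpha$. As $b$ is nondecreasing, $w(t)\le b(t_j-t)$ whenever $t\le t_j$. Apply this with $j=k$ and with $j=k+1$. For $t\in[t_k,t_{k+1}]$ we obtain
\begin{align}
\|w_t\|&\le\max\big\{a(t-t_k),\,b\big((d-t+t_k)_+\big)\big\}=\dot a(t-t_k),\label{eq:w1}\\
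\|w_t\|&\le b(t_{k+1}-t+d).\label{eq:w2}
\end{align}
Let $I(t):=[t_k,t]$ if $t<s_k$, and $I(t):=[t,t_{k+1}]$ otherwise. Integrating (\ref{eq:w1}) in the first case and (\ref{eq:w2}) in the second gives
\begin{equation}\label{eq:key}
\int_{I(t)}\|w_s\|\dd s\le w(t)-\alpha\le(1-\alpha)w(t).
\end{equation}
Consider the functions on $[t_k,t_{k+1}]$ that start at $q_k$ and are continuous except for a jump at $s_k$. They form a complete metric space under $\sup|\cdot|/w$. By (\ref{eq:lip}) and (\ref{eq:key}), the right-hand side of (\ref{eq:record}) is a contraction of this space with ratio $1-\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:suff} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
We keep the notation of the previous proof. To treat both claims together, suppose that $|\omega(t)|\le K+g(t)$ with a constant $K\ge0$ and a function $g\ge0$. Put
\[
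v:=\frac{|\xi-x|+K}{w},\qquad E_k:=\sup_{[t_k-d,t_k]}v,\qquad S_k:=\sup_{[t_k,t_{k+1}]}v,\qquad G_k:=\int_{t_k}^{t_{k+1}}g\dd s,
\]
and $B:=(1-\rho)K+K_\nu$.

\emph{Prediction.} The function $P:=|\hat x^k-x|+K$ satisfies $P(t)\le P(t_k)+\int_{t_k}^t(\|P_s\|+g(s))\dd s$. Let $\bar w$ equal $w$ up to $t_k$ and $a(t-t_k)$ afterwards. As in (\ref{eq:w1}), $\|\bar w_t\|\le\dot{\bar w}(t)$ for all $t\ge t_k$. Hence $Q:=(P-E_k\bar w)_+$ vanishes on $[t_k-d,t_k]$ and satisfies $Q(t)\le\int_{t_k}^t(\|Q_s\|+g(s))\dd s$. Gronwall's inequality gives
\begin{equation}\label{eq:pred}
|\hat x^k(t)-x(t)|+K\le E_k\,a(t-t_k)+\ee^{t-t_k}\int_{t_k}^tg\dd s,\qquad t\ge t_k.
\end{equation}
Since $a(\tau)=\ee^\theta=\kappa\alpha$, the packet equation (\ref{eq:packet}) yields
\begin{equation}\label{eq:sample}
v(t_{k+1})\le\rho\kappa E_k+(B+\ee^\tau G_k)/\alpha.
\end{equation}

\emph{Correction.} Put $\beta_k:=\max\{v(t_k),v(t_{k+1})\}+G_k/\alpha$. Subtract the integrated plant equation from (\ref{eq:record}) and use (\ref{eq:key}). On $[t_k,t_{k+1}]$ this gives
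\[
v(t)\le\frac{\alpha}{w(t)}\beta_k+\Big(1-\frac{\alpha}{w(t)}\Big)\max\{E_k,S_k\}.
\]
Here $\alpha/w(t)\in[\alpha,1]$. If $S_k\ge E_k$, taking the supremum forces $S_k\le\beta_k$. In either case,
\begin{equation}\label{eq:S}
S_k\le\max\{\beta_k,\ \alpha\beta_k+(1-\alpha)E_k\}.
\end{equation}

\emph{Exponential estimate.} Take $K=0$ and $g=|\omega|$, and set $c:=1-\alpha(1-\rho\kappa)\in[\rho\kappa,1)$. For $k\ge1$, (\ref{eq:sample}) and (\ref{eq:S}) imply
\begin{equation}\label{eq:rec}
S_k\le c\max\{E_{k-1},E_k\}+C(G_{k-1}+G_k+K_\nu).
\end{equation}
For $k=0$ they give $v\le C(\|x_0\|+G_0+K_\nu)$ on $[-d,t_1]$. Choose $\lambda>0$ with $c\,\ee^{\lambda(d+2\tau)}<1$. Fix $j\ge1$ and let $V:=\sup_{-d\le t\le t_j}\ee^{\lambda t}v(t)$, which is finite. Multiplying (\ref{eq:rec}) by $\ee^{\lambda t_{k+1}}$ for $1\le k<j$ yields
\[
V\le c\,\ee^{\lambda(d+2\tau)}V+C\Big(\|x_0\|+\int_0^{t_j}\ee^{\lambda s}|\omega(s)|\dd s+\ee^{\lambda t_j}K_\nu\Big).
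\]
Thus $E_j$ is bounded by the right-hand side of (\ref{eq:iss}) at $t=t_j$. This also holds for $j=0$. At time $t$, packet $k(t)+1$ has not arrived, so $t-t_{k(t)}\le\tau+D$. Now (\ref{eq:pred}) proves (\ref{eq:iss}).

\emph{Asymptotic error.} Take $K=K_\omega$ and $g=0$. By the previous step, $S:=\limsup_{t\to\infty}v(t)$ is finite. By (\ref{eq:sample}), $\limsup_k\beta_k\le\beta:=\rho\kappa S+B/\alpha$. By (\ref{eq:S}), $S\le\max\{\beta,\alpha\beta+(1-\alpha)S\}$, and hence $S\le\beta$. Therefore $S\le B/(\alpha(1-\rho\kappa))$. Inserting this and $a(\tau+D)=\kappa\alpha\,\ee^D$ into (\ref{eq:pred}) proves (\ref{eq:E}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By (\ref{eq:iss}) and Young's inequality, the error $e=\hat x-x$ satisfies $\|e[0,t]\|_p\le C\|x_0\|+C\|\omega[0,t]\|_p+C\|K_\nu[0,t]\|_p$, whatever the input is. Substitute this into the stability estimate of the nominal loop.
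\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

We assemble nonnegative solutions of
\begin{equation}\label{eq:scalar}
\dot z(t)=c(t)\,z(t-\tilde d(t)),\qquad|c(t)|\le1,\quad0\le\tilde d(t)\le d,
\end{equation}
from four moves, each with piecewise continuous coefficients.
\begin{itemize}
\item \emph{Rest:} $\dot z=0$.
\item \emph{Growth:} $\dot z=z$.
\item \emph{Descent of duration $\vartheta$,} starting at time $t'$ from the value $R$: take $\dot z(t)=-z(\max\{t',t-d\})$. This gives $z(t)=R\varphi(t-t')$.
\item \emph{Ascent,} directly after such a descent: take $\dot z(t)=z(\max\{t',t-d\})$ for a time $\vartheta^*-\vartheta$, and then use growth. This gives $z(t'+\vartheta+s)=Ra_\vartheta(s)$, which returns to $R$ at $s=\sigma(\vartheta)$.
\end{itemize}

\begin{lemma}\label{lem:script}
Let $0<\theta<\theta_0$, $T(\theta)<\tau$, $\kappa':=\ee^\theta/\varphi(\theta)$ and $0<\varepsilon\le1$. There are integers $1\le N<m$ with $m\tau\ge N\tau+D+d$, an equation (\ref{eq:scalar}) of period $m\tau$, and a positive solution $z$ on $\R$ such that:
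\begin{enumerate}[(i)]
\item $z=\varepsilon$ on $[-d,0]$, and $z(t+m\tau)=\Lambda z(t)$ for all $t$, where $\Lambda>1/\varepsilon$;
\item $z(t)\le\varepsilon$ for $t\le0$, and $\varepsilon\le z(k\tau)\le1$ for $0\le k<N$;
\item $z(N\tau)\ge\kappa'$ and $z(N\tau+D)\ge\kappa'\ee^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the constant history $\varepsilon$, grow to $1$, and rest until a multiple of $\tau$. Choose $0=\vartheta_0<\dots<\vartheta_J=\theta$ with $\varphi(\vartheta_j)/\varphi(\vartheta_{j+1})\le\ee^{\tau-T(\theta)}$.

Suppose that a descent of duration $\vartheta_j$ has just ended, at the value $1$ and at a multiple of $\tau$. For $j=0$ this is the present situation. Ascend to $1/\varphi(\vartheta_j)$, grow to $1/\varphi(\vartheta_{j+1})$, rest, and descend for a time $\vartheta_{j+1}$ back to $1$. Without the rest, this takes at most $\sigma(\theta)+(\tau-T(\theta))+\theta=\tau$. Choose the rest so that it takes exactly $\tau$.

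Call the end of the last descent $(N-1)\tau$. From there, ascend and keep growing until $N\tau+D$. Since $\tau-\sigma(\theta)>\theta$, we obtain (iii). Then rest for at least $d$ time units, until a time $m\tau>N\tau$. The final value, written $\Lambda\varepsilon$, is the maximum of $z$ so far and exceeds $1$. The final history is constant. Extending the coefficients periodically, and $z$ by the rule in (i), gives a solution on $\R$ with all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
First let $\rho=0$ and $\tau>T(\theta_0)$. In every interval $[t_k,t_{k+1}]$, ascend from zero, grow for a time $\tau-T(\theta_0)$, and descend to zero. This gives a $\tau$-periodic equation (\ref{eq:scalar}) and a solution $z$ that vanishes at all $t_k$ and is multiplied by $\ee^{\tau-T(\theta_0)}>1$ in each period. The initial histories $z_0$ and $-z_0$ produce the same packets, input and estimate. The two states differ by $2z$, so one of the errors grows exponentially along a sequence of times.

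The remaining cases use Lemma~\ref{lem:script}, with parameters chosen below. The idea is that one large and unpredictable component at each transmission lets the protocol conceal the components that will become large later.

\emph{The plant and the packets.} Take $m$ pairs of coordinates. Both coordinates of pair $j$ have the coefficients of (\ref{eq:scalar}), evaluated at $t-(j-N)\tau$. For $i\ge1$, let $\varsigma_i\in\R^{2m}$ have entries $\pm1$ in pair $i$ modulo $m$, and zeros elsewhere. Let $x^u$ be the response to $u$ from the zero history. We construct a trajectory and packets of the form
\begin{equation}\label{eq:sum}
x(t)=x^u(t)+\sum_{i\ge1}y_i(t)\varsigma_i,\qquad q_k=x^u(t_k)+\sum_{i\le k}y_i(t_k)\varsigma_i,
\end{equation}
where the scalar functions $y_i$ are fixed in advance.

Let $t_k':=t_k+D-\eta$ with a small $\eta\in(0,\tau)$. The packets $q_1,\dots,q_{k-1}$ determine $u$ on $[0,t_k+D)$, as well as $r_k$ and $\hat x(t_k')$. Put $X_k:=x^u+\sum_{i<k}y_i\varsigma_i$. Give the first entry of $\varsigma_k$ the sign of the corresponding entry of $X_k(t_k)-r_k$. Give its second entry the sign of the corresponding entry of $X_k(t_k')-\hat x(t_k')$. Break ties arbitrarily. This defines all signs and packets inductively. They are consistent with (\ref{eq:packet}) provided that
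\begin{equation}\label{eq:legal}
|q_k-x(t_k)|\le\rho|r_k-x(t_k)|+K_\nu\qquad\text{for all }k.
\end{equation}
Indeed, $q_k-x(t_k)$ then splits into two vectors with these two bounds. We take the first as the value of $h(k,\cdot)$ at $r_k-x(t_k)$, set $h(k,\cdot)=0$ elsewhere, and take the second as $\nu_k$.

\emph{Part (a), $\rho>0$.} Choose $\theta$ slightly above $\theta_\rho$, so that $T(\theta)<\tau$ and $\rho\kappa'>1$. Choose $\varepsilon$ with $\rho\kappa'(1-2\varepsilon)>1$, and apply Lemma~\ref{lem:script}. Then choose $\mu>1$ so close to $1$ that $\beta:=\mu^m/\Lambda$ satisfies
\begin{equation}\label{eq:mu}
\mu^m\le\rho\kappa'(1-2\beta).
\end{equation}
Set $y_i(t):=\mu^iz(t-(i-N)\tau)$. Then $y_{i+m}=\beta y_i$ with $\beta<1/2$. The series in (\ref{eq:sum}) therefore converges locally uniformly to a solution with $\omega\equiv0$. By property (ii),
\[
|q_k-x(t_k)|\le\frac{\mu^{k+m}}{1-\beta}.
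\]
In pair $k$ modulo $m$, the terms with $i>k$ add up to at most $y_k\beta/(1-\beta)$ in modulus. By the choice of signs and property (iii),
\[
|r_k-x(t_k)|\ge\mu^k\kappa'\,\frac{1-2\beta}{1-\beta},\qquad
|\hat x(t_k')-x(t_k')|\ge\mu^kz(N\tau+D-\eta)\,\frac{1-2\beta}{1-\beta}.
\]
The first inequality and (\ref{eq:mu}) give (\ref{eq:legal}) with $K_\nu=0$. The second gives exponential growth.

\emph{Part (b).} Choose $\theta$ with $T(\theta)$ slightly below $\tau$, so that $\kappa'$ is slightly below $\kappa$. Put
\[
A:=\frac{(1-\rho)K_\omega+K_\nu}{1-\rho\kappa'}\ge K_\omega,\qquad\varepsilon:=\frac{K_\omega}{A},
\]
and apply Lemma~\ref{lem:script}. Let $y$ vanish for $t\le0$ and solve (\ref{eq:scalar}) with the added disturbance $K_\omega c(t)$ on $[0,m\tau)$, and none afterwards. By property (i), $y=Az-K_\omega$ on $[0,m\tau]$. Set $y_i(t):=y(t-(i-N)\tau)$.

Disturbances that act on the same pair have disjoint supports. Hence (\ref{eq:sum}) is a solution with $|\omega|\le K_\omega$, whose restriction to $[-d,0]$ serves as the initial history. At $t_k$, the nonzero terms with $i\ge k$ lie in distinct pairs. At $t_k'$, the term $y_{k+m}$ is still zero. Properties (ii) and (iii) give
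\[
|q_k-x(t_k)|\le A-K_\omega=\rho(A\kappa'-K_\omega)+K_\nu,\qquad|r_k-x(t_k)|\ge A\kappa'-K_\omega,
\]
so (\ref{eq:legal}) holds. Moreover, $|\hat x(t_k')-x(t_k')|\ge Az(N\tau+D-\eta)-K_\omega$ for every $k$. As $\eta\to0$, this bound tends to at least $A\kappa'\ee^D-K_\omega$, which tends to $\mathcal{E}$ as $\kappa'\to\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}

\begin{proof}
We construct one solution for each schedule. It consists of bumps placed between the samples, whose directions encode the rest of the schedule. We then show that a single Lipschitz functional generates all these solutions.

\emph{Bumps.} For $\delta>1/\ee$, the zero $\theta_0$ is simple, so $\theta_0$ and $T(\theta_0)$ are continuous in $\delta$. Choose $L'<1$ with $\tau':=\mati(L',d,0)<\tau$. Partition $\R$ into intervals of length at least $\tau'$. On each of them, let $z$ ascend from $0$ to $1$, rest, and descend to $0$, using the moves above for the constant $L'$. Then $|\dot z(t)|\le L'\|z_t\|\le1$. The ascents and descents have fixed, strictly monotone shapes and $d>0$. Hence $\|z_t\|\ge c_0$ for some $c_0>0$ that does not depend on the partition.

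Fix $\eta>0$ with $\eta\le\tau-\tau'$ and $\eta<c_0(1-L')$, and put $L'':=L'c_0/(c_0-\eta)<1$. The function $y:=(z-\eta)_+$ vanishes within distance $\eta$ of every partition point, and
\begin{equation}\label{eq:bump}
|\dot y(t)|\le L''\|y_t\|.
\end{equation}
Let $\mathcal{S}$ consist of those $s\in\{0,1\}^{\mathbb{Z}}$ for which the points $\{i\eta:s_i=1\}$ partition $\R$ into half-open intervals with lengths in $[\tau',3\tau]$. Write $y^s$ for the corresponding function. Given instants with spacings of at least $\tau$, round them down to the grid $\eta\mathbb{Z}$ and subdivide the long or unbounded gaps. This produces an $s\in\mathcal{S}$ such that $y^s$ vanishes at all the instants.

\emph{Directions.} Fix an integer $J\ge(d+6\tau)/\eta$. Choose $\mu>1$ close to $1$, and then an integer $N>J$ so large that $\zeta:=\sum_{j\ge1}\mu^{-jN}$ satisfies
\begin{equation}\label{eq:zeta}
L''(1+\zeta)\le\mu^{-J}-\zeta.
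\end{equation}
With the unit vectors $\mathbf{e}_j$ of $\R^N$ indexed modulo $N$, define
\[
v(s,i):=\sum_{j\ge i}\mu^{i-j}s_j\mathbf{e}_j.
\]
Its entries lie in $[0,1+\zeta]$, and $|v(s,i)|\ge1$ if $s_i=1$. If $s$ and $s'$ differ somewhere in $\{i,\dots,i+J\}$, then $|v(s,i)-v(s',i)|\ge\mu^{-J}-\zeta$.

Fix an integer $N'>3\tau/\eta$. Label an interval that starts at $i\eta$ by its length and by $i$ modulo $N'$. There are finitely many labels, and overlapping intervals with the same label coincide. The state space has one block $\R^N$ for each label. On an interval of $s$ that starts at $i\eta$, let $x^s(t)$ equal $y^s(t)v(s,i)$ in the block of that interval, and zero in the other blocks. Each $x^s$ is continuous and piecewise continuously differentiable, and does not converge to zero.

\emph{The Lipschitz bound.} We claim that, for all $s,s'\in\mathcal{S}$ and all $t$,
\begin{equation}\label{eq:pair}
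|\dot x^s(t)-\dot x^{s'}(t)|\le\|x^s_t-x^{s'}_t\|.
\end{equation}
Put $Y:=\max\{y^s,y^{s'}\}$. If $t$ lies in an interval that belongs to both partitions and starts at $i\eta$, set $g^-(t)=g^+(t):=|v(s,i)-v(s',i)|$. Otherwise the two trajectories occupy different blocks, and we set $g^-(t):=1$ and $g^+(t):=1+\zeta$. In both cases, using (\ref{eq:bump}),
\[
|x^s(t)-x^{s'}(t)|\ge g^-(t)Y(t),\qquad|\dot x^s(t)-\dot x^{s'}(t)|\le L''g^+(t)\|Y_t\|.
\]
It suffices to show that $L''g^+(t)\le g^-(t')$ for every $t'\in[t-d,t]$.

If $g^-(t')\ge\mu^{-J}-\zeta$, this follows from (\ref{eq:zeta}). Otherwise $t'$ lies in a common interval starting at some $i'\eta$, and $s$ and $s'$ agree on $\{i',\dots,i'+J\}$. By the choice of $J$, the time $t$ also lies in a common interval, starting at some $i\eta$ with $0\le i-i'\le J$. Then $g^+(t)=\mu^{i-i'}g^-(t')$, and $L''\mu^J\le1$ by (\ref{eq:zeta}). This proves (\ref{eq:pair}). Likewise, $|\dot x^s(t)|\le L''(1+\zeta)\|y^s_t\|\le\|x^s_t\|$, so the zero function can be added to the family.

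\emph{The plant.} Following McShane \cite{mcshane}, define the components of $f$ by
\[
f_j(t,\psi):=\inf_x\big\{\dot x_j(t)+\|\psi-x_t\|\big\},
\]
where $x$ ranges over this family. Then $f$ satisfies (\ref{eq:lip}) with $L=1$ in the maximum norm. By (\ref{eq:pair}), $f(t,x_t)=\dot x(t)$ for every member of the family, and in particular $f(t,0)=0$. Both $x^s_t$ and $\dot x^s(t)$ are continuous in $s$ for the product topology. The infimum can therefore be taken over a fixed countable subfamily, which gives the measurability required in Assumption~\ref{as:plant}.

Finally, suppose that a controller makes the origin an equilibrium. Along $x\equiv0$ it applies $u=0$ and selects certain instants. The solution $x^s$ that vanishes at these instants supplies the same data. It is therefore a closed-loop solution, and it does not converge to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rr}}

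\begin{proof}
Put $H:=l\tau$, which bounds the time between samples of each link. Let $p=\infty$ in case (a) and $p=2$ in case (b).

\emph{Construction.} Once packets $1,\dots,k$ have arrived, we recompute the record on all of $[0,t_k]$. For a small $\eta>0$, define
\[
\beta(t):=\max\big\{-\eta,\ \min\{2,\ 2+\eta(t-t_k+H)\}\big\},\qquad M(t):=\exp\int_{t_k}^t\beta(s)\dd s,
\]
and $\|g\|_M:=\|(g/M)[0,t_k]\|_p$. Then $0\le\dot\beta\le\eta$, and $\beta=2$ on $[t_k-H,t_k]$. We have $M(t-s)\le\ee^{\eta d}M(t)$ for $s\in[0,d]$. For $t\le t_k$, the ratio $M(t)/\ee^{\eta(t_k-t)}$ lies between positive constants that do not depend on $k$.

Give each link the fictitious sample $0$ at time $0$, and cut $[0,t_k]$ at the sampling instants of that link. For an integrable $g$, define $\mathcal{R}g$ link by link as follows. On the last piece, which lies in $[t_k-H,t_k]$, integrate $g$ forward from the last sample. Every other piece $[t',t'']$ has samples at both ends.
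\begin{itemize}
\item In case (a), integrate $g$ forward from $t'$ and backward from $t''$, switching at the point that halves $\int_{t'}^{t''}M$.
\item In case (b), integrate $g+cM^2$ forward from $t'$, with the constant vector $c$ chosen so as to meet the sample at $t''$.
\end{itemize}
The record is the fixed point of $\Phi(\xi):=\mathcal{R}\big(t\mapsto f(t,\xi_t,u(t))\big)$, where $\xi$ is extended by zero to negative times. The estimate is obtained from it by prediction, as in (\ref{eq:outputs}).

\emph{Contraction.} Let $\mathcal{R}_0$ be the linear map obtained from $\mathcal{R}$ by setting all samples to zero. The map $\xi\mapsto f(t,\xi_t,u(t))$ is $\ee^{\eta d}$-Lipschitz for $\|\cdot\|_M$. In case (a) this follows from (\ref{eq:lip}), and in case (b) from (\ref{eq:const}) and Minkowski's inequality. We show that $\ee^{\eta d}\|\mathcal{R}_0\|<1$ for small $\eta$.

In case (a), fix $t\in[t',t'']$. Let $A$ and $B$ be the integrals of $s\mapsto\ee^{\beta(t)(s-t)}$ over $[t',t]$ and $[t,t'']$. A change of variables and convexity give
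\[
H\ge t''-t'=\int_{-A}^{B}\frac{\mathrm{d}r}{1+\beta(t)r}\ge2\min\{A,B\}.
\]
On this piece, $M(s)/M(t)\le\ee^{\eta H^2}\ee^{\beta(t)(s-t)}$, so the gain is at most $\ee^{\eta H^2}H/2$. On the last piece it is at most $1/2$. As $H<2$, the claim follows.

In case (b), let $\xi=\mathcal{R}_0g$ and $z=\xi/M$ on one link. On $[t',t'']$, the derivative $\dot\xi$ is the orthogonal projection of $g$ onto the functions with zero integral, for the weight $M^{-2}$. Since $z$ vanishes at both ends, integration by parts and Wirtinger's inequality give
\[
\int\frac{|g|^2}{M^2}\ge\int|\dot z+\beta z|^2=\int\big(|\dot z|^2+(\beta^2-\dot\beta)|z|^2\big)\ge\Big(\frac{\pi^2}{H^2}-\eta\Big)\int|z|^2.
\]
On the last piece, $z$ vanishes at the left end and $\int|\dot z+2z|^2\ge4\int|z|^2$. Summing over pieces and links proves the claim, as $H<\pi$. The map $\Phi$ is also Lipschitz from $\mathcal{L}_2$ to the supremum norm, so its iterates converge uniformly. Thus the fixed point $\xi$ exists in both cases.

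\emph{Error.} With exact samples and $g=\dot x$, the map $\mathcal{R}$ returns $x$. Consequently,
\[
|\Phi(x)(t)-x(t)|\le C\Big(\|x_0\|\,\mathbf{1}_{\{t\le d+H\}}+K_\nu+\int_{[t-H,t+H]\cap[0,t_k]}|\omega|\dd s\Big).
\]
Let $\mathcal{B}$ be the bracket in (\ref{eq:iss}) with $t=t_k$ and $\lambda=\eta$. The last inequality gives $\|\Phi(x)-x\|_M\le C\mathcal{B}$, and contraction gives $\|\xi-x\|_M\le C\mathcal{B}$. In the identity $\xi-x=(\Phi(\xi)-\Phi(x))+(\Phi(x)-x)$, the first term at time $t$ is bounded by a constant times the integral of $|\xi-x|$ over $[t-H-d,t+H]\cap[0,t_k]$. Hence $\|\xi_{t_k}-x_{t_k}\|\le C\mathcal{B}$. Gronwall's inequality, over a prediction horizon of at most $\tau+D$, proves (\ref{eq:iss}).

\emph{Sharpness.} As in the first paragraph of the proof of Theorem~\ref{thm:conv}, it suffices to find a linear plant with an unbounded unforced solution all of whose transmitted samples vanish.

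In case (a), the claim for $l=1$ follows from Theorem~\ref{thm:conv}(a) and Proposition~\ref{prop:values}(ii). Let $l\ge2$ and $t_k=k\tau$. Since $H>2$ and $2-(l-1)\tau<2/l\le d$, there is $c\in(0,1)$ with $2/c\le H$ and $2/c-(l-1)\tau\le d$. Put
\[
z(t):=\min\{1,\ c\operatorname{dist}(t,H\mathbb{Z})\},\qquad x_j(t):=\ee^{\lambda t}z(t-j\tau),\quad j=1,\dots,l.
\]
Each $x_j$ vanishes whenever link $j$ is sampled. The plateaus of $z$ have length $H-2/c$, and their translates are $\tau$ apart. So every window $[t-d,t]$ contains a time $t'$ at which $x_i(t')=\ee^{\lambda t'}$ for some $i$. Each $\dot x_j(t)$ is a multiple of this value, with a coefficient of modulus at most $(c+\lambda)\ee^{\lambda d}$. For small $\lambda>0$ this is at most $1$. These coefficients and delays define the required plant.

In case (b), choose $H'$ with $\pi<H'<\min\{l\tau,2d\}$, and let $t_k=kH'/l$. For a small $\lambda>0$, put
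\[
s:=\lambda+\mathrm{i}\pi/H',\qquad d':=H'\Big(1-\frac{\arg s}{\pi}\Big),\qquad c:=|s|\,\ee^{\lambda d'}.
\]
Then $s=-c\,\ee^{-sd'}$. As $\lambda\to0$, we have $d'\to H'/2<d$ and $c\to\pi/H'<1$. The plant $\dot x(t)=-c\,x(t-d')+u$ in $\R^l$ therefore satisfies (\ref{eq:const}). Its unforced solution $x_j(t)=\ee^{\lambda t}\sin(\pi(t-t_j)/H')$ is unbounded and vanishes at all samples of link $j$.
\end{proof}

\end{document}
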